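\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Acceleration for Heavy-Ball Corrected Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Lee: under a projected-gap
condition, a small heavy-ball term strictly lowers the joint spectral radius
(JSR) of corrected Q-learning. The original proof combines block triangular
decompositions, the continuity theorem for the JSR, and the Jury criterion. The
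present proof rewrites the momentum step so that the triangle inequality gives
the sharp rate, and it needs nothing about the JSR beyond the definition. It
also yields an explicit momentum threshold and the exact accelerated JSR. The
argument carries over to linear function approximation, and it shows that
momentum accelerates the mean dynamics of standard Q-learning without any
correction or gap condition.
\end{abstract}

\section{Introduction}

Q-learning~\cite{watkins} can be slow when the discount factor is near one, and
heavy-ball momentum~\cite{polyak} is a natural remedy. Proving that it helps is
harder for control than for policy evaluation. The greedy policy varies with the
iterate, so the error follows a switched linear system (SLS), whose worst-case
rate is a joint spectral radius (JSR). Lee~\cite{lee} introduced corrected
Q-learning (CQL), in which all modes share an eigenvector with eigenvalue
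$\lambda\in(0,1)$. The main result of that work~\cite[Theorem~5.1]{lee} says that,
if the dynamics modulo this eigenvector are strictly faster than the full
dynamics, then every sufficiently small positive momentum lowers the JSR.

This paper proves that theorem, with the same hypotheses, by two applications of
the triangle inequality. The obstacle to such a proof is the minus sign in the
momentum step $x^+=Ax+\beta(x-y)$. A termwise estimate has total weight
$\|A\|+2\beta$ and cannot detect any gain. We instead write the step as
\begin{equation}\label{eq:key}
  x^+-\sigma x=(A-\tau I)x+\sigma(x-\sigma y),
  \qquad \sigma:=\sqrt\beta,\quad \tau:=2\sigma-\beta .
\end{equation}
If some norm satisfies $\|A-\tau I\|\le\lambda-\tau$ for every mode $A$, a
termwise estimate of~\eqref{eq:key} shows that no switching sequence has a worse
rate than the scalar case $A=\lambda I$. In that case momentum helps.
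Lemma~\ref{lem:shift} obtains such a norm from the gap condition, and
Lemma~\ref{lem:momentum} carries out the estimate.

The second lemma does not require a common eigenvector. We use this to treat
standard Q-learning in Section~\ref{sec:ql}, before turning to linear function
approximation in Section~\ref{sec:lfa}. All results concern deterministic mean
dynamics, as does the theorem being reproved.

\section{Related work}

The algorithms, their SLS models, and the acceleration theorem are due to
Lee~\cite{lee}. The proof there applies the JSR formula for block triangular
families three times: to the CQL modes, to the heavy-ball modes, and to the
projected heavy-ball modes at zero momentum. A $2\times2$ companion block is then
handled by the Jury criterion, and the projected block by continuity of the JSR
(see~\cite{jungers}). The related paper~\cite{leeqvi} on Q-value iteration is
organized around the same decomposition. Both papers point out that this approach
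does not directly cover uncorrected Q-learning with nonuniform sampling. We know
of no other proof of the theorem.

The devices used below have precedents. Lemma~\ref{lem:rs} is the construction of
Rota and Strang~\cite{rota}. Adding a large multiple of a transverse seminorm, as
in Lemma~\ref{lem:shift}, is the familiar scaling device for triangular matrices.
The conclusion of that lemma says that each $A/\lambda$ is an averaged
nonexpansive map. Inertial iterations of averaged maps have been studied in
Hilbert spaces~\cite{maulen,cortild}, whereas our norms need not come from inner
products. Differences of the form $x_k-\sigma x_{k-1}$ underlie the discrete
exponential ordering for higher-order difference equations~\cite{krause,liz}, and
Lemma~\ref{lem:momentum} is a norm version of that comparison idea.
Section~\ref{sec:ql} uses the known fact that maximal growth in a nonnegative
family with independently chosen rows is attained greedily; compare~\cite{blondel}.

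The contribution here is the observation that a bound on the shifted modes
$A-\tau I$ already implies acceleration. As a result, the heavy-ball family is
never projected, triangularized, or treated as a perturbation.

\section{Preliminaries}

\subsection{Notation}

We write $\one$ for the all-ones vector and $\|\cdot\|_2$ for the Euclidean norm.
A pair $(x,y)$ stands for the stacked column vector. Inequalities between vectors
or matrices are entrywise.

\subsection{Joint spectral radius and Lyapunov norms}

\begin{definition}
The JSR of a finite family $\mathcal H\subset\R^{m\times m}$ is
\[
  \rho(\mathcal H):=\lim_{k\to\infty}\ \max_{A_1,\ldots,A_k\in\mathcal H}
  \|A_k\cdots A_1\|_2^{1/k},
\]
with the value $0$ when $m=0$.
\end{definition}

In particular, $\rho(\mathcal H)$ is at least the modulus of any eigenvalue of any
member of $\mathcal H$. Upper bounds correspond to norms, as the following
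classical lemma records.

\begin{lemma}\label{lem:rs}
If a norm $q$ satisfies $q(Az)\le\theta q(z)$ for all $A\in\mathcal H$ and all
$z$, then $\rho(\mathcal H)\le\theta$. Such a norm exists for every
$\theta>\rho(\mathcal H)$.
\end{lemma}
\begin{proof}
For the first claim, iterate and use equivalence of norms. For the second, take
$q(z):=\sup\theta^{-k}\|A_k\cdots A_1z\|_2$ over all $k\ge0$ and
$A_i\in\mathcal H$. This is finite because $\theta>\rho(\mathcal H)$, and the term
$k=0$ gives $q(z)\ge\|z\|_2$. Each term in $q(Az)$ is $\theta$ times a term in
$q(z)$.
\end{proof}

\subsection{Discounted Markov decision processes}

Fix finite state and action sets $\mathcal S$ and $\mathcal A$, a discount factor
$\gamma\in(0,1)$, and put $n:=|\mathcal S||\mathcal A|$. Let
$P\in\R^{n\times|\mathcal S|}$ be the row-stochastic transition matrix and
$R\in\R^n$ the expected reward. The set of deterministic policies is $\Theta$.
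For $\pi\in\Theta$, define $\Pi^\pi$ by $(\Pi^\pi Q)(s):=Q(s,\pi(s))$, so that
$P\Pi^\pi\one=\one$. With $V_Q(s):=\max_aQ(s,a)$, the Bellman operator
$F(Q):=R+\gamma PV_Q$ has a unique fixed point $Q^\star$. Finally, $d\in\R^n$ is a
probability vector with positive entries, $d_{\max}$ is its largest entry, and
$D:=\operatorname{diag}(d)$.

\section{Corrected Q-learning}

For $\alpha,\delta>0$, the CQL recursion of~\cite{lee} is
\[
  Q_{k+1}=Q_k+\alpha H\{F(Q_k)-Q_k\},\qquad H:=D+(\delta\one-d)d^\top .
\]
Its switching family $\mathcal A^{\rm CQL}$ consists of the modes
\[
  A_\pi^{\rm CQL}:=I+\alpha H(\gamma P\Pi^\pi-I),\qquad\pi\in\Theta .
\]
Since $H\one=\delta\one$, we have
\begin{equation}\label{eq:eig}
  A_\pi^{\rm CQL}\one=\bigl(1-\alpha\delta(1-\gamma)\bigr)\one .
\end{equation}

\begin{definition}
Suppose that the members of $\mathcal H$ share an eigenvector $c$, and let the
columns of $U$ be an orthonormal basis of $c^\perp$. The projected family
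$\bar{\mathcal H}$ consists of the matrices $\bar A:=U^\top AU$,
$A\in\mathcal H$.
\end{definition}

Taking $c=\one$ defines $\bar{\mathcal A}^{\rm CQL}$. The hypotheses of the
theorem are Assumptions~4.1 and~4.2 of~\cite{lee}.

\begin{assumption}\label{ass:range}
$0<1-\alpha\delta(1-\gamma)<1$.
\end{assumption}

\begin{assumption}\label{ass:gap}
$\rho(\bar{\mathcal A}^{\rm CQL})<\rho(\mathcal A^{\rm CQL})$.
\end{assumption}

The gap is used only in the next lemma. It provides a norm in which subtracting a
small multiple $tI$ of the identity lowers the bound on every mode by the full
amount $t$.

\begin{lemma}\label{lem:shift}
Let the members of a finite family $\mathcal H$ share an eigenvector $c$ with
eigenvalue $\lambda>0$, and suppose that
$\varepsilon:=\frac14\{\rho(\mathcal H)-\rho(\bar{\mathcal H})\}>0$. Then
$\rho(\mathcal H)=\lambda$, and some norm $p$ satisfies
\[
  p\bigl((A-tI)x\bigr)\le(\lambda-t)\,p(x)
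  \qquad\text{for all }A\in\mathcal H,\ t\in[0,\varepsilon],\text{ and }x .
\]
\end{lemma}
\begin{proof}
Write $\rho:=\rho(\mathcal H)$. Since $\rho-3\varepsilon>\rho(\bar{\mathcal H})$,
Lemma~\ref{lem:rs} gives a norm $q$ with $q(\bar Az)\le(\rho-3\varepsilon)q(z)$
for all $A\in\mathcal H$. The matrix $A-\lambda I$ annihilates $c$, so
$A-\lambda I=(A-\lambda I)UU^\top$. Hence $U^\top A=\bar AU^\top$ and, after
multiplying $q$ by a large constant,
\[
  \|(A-\lambda I)x\|_2\le\varepsilon\,q(U^\top x)
  \qquad\text{for all }A\in\mathcal H\text{ and }x.
\]
Put $p(x):=\|x\|_2+q(U^\top x)$. For $t\in[0,\varepsilon]$, the triangle
inequality gives
\begin{align*}
  p\bigl((A-tI)x\bigr)
  &\le|\lambda-t|\,\|x\|_2+\varepsilon\,q(U^\top x)
     +(\rho-3\varepsilon+t)\,q(U^\top x)\\
  &\le\max\{|\lambda-t|,\ \rho-\varepsilon\}\,p(x).
\end{align*}
At $t=0$ this yields $\rho\le\max\{\lambda,\rho-\varepsilon\}$, so
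$\rho\le\lambda$. As $\lambda$ is an eigenvalue, $\rho=\lambda$. Now
$t\le\varepsilon\le\lambda/4$, so the maximum above equals $\lambda-t$.
\end{proof}

\section{Heavy-ball corrected Q-learning}

With a momentum gain $\eta>0$, heavy-ball CQL (HBCQL) is the recursion
\begin{equation}\label{eq:hb}
  Q_{k+1}=Q_k+\alpha H\{F(Q_k)-Q_k\}+\alpha\eta(Q_k-Q_{k-1}).
\end{equation}
For a square matrix $A$ and a family $\mathcal H$, write
\[
  M_\beta(A):=\begin{bmatrix}A+\beta I&-\beta I\\ I&0\end{bmatrix},
  \qquad M_\beta(\mathcal H):=\{M_\beta(A):A\in\mathcal H\}.
\]
The switching family of~\eqref{eq:hb} is
$\mathcal A^{\rm HBCQL}:=M_{\alpha\eta}(\mathcal A^{\rm CQL})$. The next lemma
turns a bound on the shifted modes into acceleration.

\begin{lemma}\label{lem:momentum}
Let $\beta\in(0,1)$, $\sigma:=\sqrt\beta$, and $\tau:=2\sigma-\beta$, and let
$\tau<\lambda<1$. Then $f(z):=z^2-(\lambda+\beta)z+\beta$ has real roots, and the
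larger one, $r=r(\lambda,\beta)$, lies in $(\sigma,\lambda)$. If a norm $p$
satisfies
\begin{equation}\label{eq:shift}
  p\bigl((A-\tau I)x\bigr)\le(\lambda-\tau)\,p(x)
  \qquad\text{for all }A\in\mathcal H\text{ and }x,
\end{equation}
then every member of $M_\beta(\mathcal H)$ contracts the norm
\[
  N(x,y):=\max\Bigl\{p(y),\ \frac{p(x-\sigma y)}{r-\sigma}\Bigr\}
\]
by the factor $r$. In particular, $\rho(M_\beta(\mathcal H))\le r<\lambda$.
\end{lemma}
\begin{proof}
The location of $r$ follows from $f(\sigma)=\sigma(\tau-\lambda)<0$ and
$f(\lambda)=\beta(1-\lambda)>0$. Let $N(x,y)\le1$ and $A\in\mathcal H$, and write
$M_\beta(A)(x,y)=(x^+,x)$. Then
\[
  p(x)\le p(x-\sigma y)+\sigma p(y)\le r .
\]
The identity $x^+-\sigma x=(A-\tau I)x+\sigma(x-\sigma y)$ and the equation
$f(r)=0$ give
\[
  p(x^+-\sigma x)\le(\lambda-\tau)r+\sigma(r-\sigma)
  =(\lambda+\beta)r-\beta-\sigma r=r(r-\sigma).
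\]
These two bounds say that $N(x^+,x)\le r$.
\end{proof}

The two lemmas now give Theorem~5.1 of~\cite{lee}. The last sentence of the
statement below is additional.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:range} and~\ref{ass:gap} hold, and put
$\lambda:=1-\alpha\delta(1-\gamma)$. There is $\eta_0>0$ such that, whenever
$0<\alpha\eta<\min\{\lambda^2,\eta_0\}$,
\[
  \rho(\mathcal A^{\rm HBCQL})<\rho(\mathcal A^{\rm CQL})=\lambda<1 .
\]
One may take $\eta_0=\frac1{64}\{\lambda-\rho(\bar{\mathcal A}^{\rm CQL})\}^2$,
and in that range
\[
  \rho(\mathcal A^{\rm HBCQL})=r(\lambda,\alpha\eta)
  =\tfrac12\Bigl(\lambda+\alpha\eta+\sqrt{(\lambda+\alpha\eta)^2-4\alpha\eta}\Bigr).
\]
\end{theorem}
\begin{proof}
By~\eqref{eq:eig} and the two assumptions, Lemma~\ref{lem:shift} applies to
$\mathcal A^{\rm CQL}$ with $c=\one$. It gives
$\rho(\mathcal A^{\rm CQL})=\lambda$, together with $\varepsilon$ and $p$. Set
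$\eta_0:=\varepsilon^2/4$ and $\beta:=\alpha\eta$. Then
$0<\tau<2\sqrt\beta<\varepsilon<\lambda$, so~\eqref{eq:shift} holds, and
Lemma~\ref{lem:momentum} gives $\rho(\mathcal A^{\rm HBCQL})\le r<\lambda$. The JSR
equals $r$ because $(rc,c)$ is an eigenvector of every heavy-ball mode with
eigenvalue $r$.
\end{proof}

The threshold is conservative, and no attempt has been made to optimize it; the
original theorem asserts only that one exists. The norm $N$ also controls the
nonlinear iterates themselves.

\begin{corollary}\label{cor:conv}
With the explicit $\eta_0$ of Theorem~\ref{thm:main} and $\alpha\eta$ in the stated
range, every solution of~\eqref{eq:hb} satisfies
\[
  N(Q_k-Q^\star,Q_{k-1}-Q^\star)\le r^kN(Q_0-Q^\star,Q_{-1}-Q^\star).
\]
\end{corollary}
\begin{proof}
Let $x_k:=Q_k-Q^\star$. For each state $s$, the number
$V_{Q_k}(s)-V_{Q^\star}(s)$ lies between $\min_ax_k(s,a)$ and $\max_ax_k(s,a)$.
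It therefore equals $\sum_a\mu(a\mid s)x_k(s,a)$ for some probability vector
$\mu(\cdot\mid s)$. With the convex weights
$\omega_\pi:=\prod_s\mu(\pi(s)\mid s)$, we get
$F(Q_k)-Q^\star=\gamma\sum_\pi\omega_\pi P\Pi^\pi x_k$. Hence
\[
  (x_{k+1},x_k)=\sum_\pi\omega_\pi M_{\alpha\eta}(A_\pi^{\rm CQL})(x_k,x_{k-1}),
\]
and Lemma~\ref{lem:momentum} gives $N(x_{k+1},x_k)\le rN(x_k,x_{k-1})$.
\end{proof}

\section{Heavy-ball standard Q-learning}\label{sec:ql}

Replacing $H$ by $D$ gives the mean dynamics of standard Q-learning, whose family
$\mathcal A^{\rm QL}$ consists of the modes
$A_\pi^{\rm QL}:=I-\alpha D+\alpha\gamma DP\Pi^\pi$. These need not share an
eigenvector. The next result obtains~\eqref{eq:shift} from nonnegativity instead.

\begin{proposition}
If $0<\alpha d_{\max}<1$ and $0<\alpha\eta\le(1-\sqrt{\alpha d_{\max}})^2$, then
\[
  \rho\bigl(M_{\alpha\eta}(\mathcal A^{\rm QL})\bigr)<\rho(\mathcal A^{\rm QL})<1 .
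\]
\end{proposition}
\begin{proof}
Put $\beta:=\alpha\eta$ and $\rho:=\rho(\mathcal A^{\rm QL})$. The hypothesis gives
$0<\tau=1-(1-\sqrt\beta)^2\le1-\alpha d_{\max}$, so $A_\pi^{\rm QL}-\tau I\ge0$
for every $\pi$. The row sums $1-\alpha d(s,a)(1-\gamma)$ of the nonnegative modes
all lie in $(\tau,1)$. Applying products of modes to $\one$ therefore shows that
$\tau<\rho<1$.

Fix $\theta\in(\rho,1)$. Let $v_0:=\one$ and $v_{k+1}:=A_{\pi_k}^{\rm QL}v_k$,
where $\pi_k$ is greedy for $v_k$. Then $v_k\ge0$ and
$A_\pi^{\rm QL}v_k\le v_{k+1}$ for every $\pi$. The series
$w:=\sum_{k\ge0}\theta^{-k}v_k$ converges because $\theta>\rho$, and it satisfies
$w\ge\one$ and $A_\pi^{\rm QL}w\le\theta w$. For the norm
$p(x):=\max_i|x_i|/w_i$ we obtain, entrywise,
\[
  |(A_\pi^{\rm QL}-\tau I)x|\le p(x)\,(A_\pi^{\rm QL}-\tau I)w
  \le(\theta-\tau)\,p(x)\,w .
\]
This is~\eqref{eq:shift} with $\lambda=\theta$, so
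$\rho(M_\beta(\mathcal A^{\rm QL}))\le r(\theta,\beta)$. As
$\theta\downarrow\rho$, the root $r(\theta,\beta)$ tends to $r(\rho,\beta)$, which
is less than $\rho$ by Lemma~\ref{lem:momentum}.
\end{proof}

\section{Linear function approximation}\label{sec:lfa}

Let $\Phi\in\R^{n\times m}$ be a feature matrix with $\Phi c=\one$ for some
$c\in\R^m$. The family $\mathcal A^{\rm CLQL}$ of corrected linear
Q-learning~\cite{lee} consists of the modes
\[
  A_\pi^{\rm CLQL}:=I+\alpha G(\gamma P\Pi^\pi-I)\Phi,
  \qquad G:=\Phi^\top D+(\delta c-\Phi^\top D\one)d^\top .
\]
Since $G\one=\delta c$, each mode has the eigenvector $c$ with eigenvalue
$\lambda:=1-\alpha\delta(1-\gamma)$. The relation $U^\top A=\bar AU^\top$
identifies the projected family $\bar{\mathcal A}^{\rm CLQL}$ with the quotient
family on $\R^m/\operatorname{span}\{c\}$ used in~\cite{lee}. We thus also recover
Theorem~10.1 of that paper.

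\begin{theorem}
Let Assumption~\ref{ass:range} hold, and suppose that
$\rho(\bar{\mathcal A}^{\rm CLQL})<\rho(\mathcal A^{\rm CLQL})$. Then
$\rho(\mathcal A^{\rm CLQL})=\lambda$, and for
$0<\alpha\eta<\frac1{64}\{\lambda-\rho(\bar{\mathcal A}^{\rm CLQL})\}^2$,
\[
  \rho\bigl(M_{\alpha\eta}(\mathcal A^{\rm CLQL})\bigr)=r(\lambda,\alpha\eta)<\lambda .
\]
\end{theorem}
\begin{proof}
Repeat the proof of Theorem~\ref{thm:main} with the family
$\mathcal A^{\rm CLQL}$ and its common eigenvector $c$.
\end{proof}

\section{Conclusion}

This paper derived heavy-ball acceleration from a single norm bound on the
shifted modes $A-\tau I$. For corrected Q-learning, in tabular or feature form,
the projected gap supplies that bound, and Lee's theorems follow with an explicit
threshold and an exact rate. For standard tabular Q-learning, nonnegativity of
the modes supplies it.

\end{document}
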